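# A Phase Transition for Data Influence in Non-Convex High-Dimensional Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence estimates are mostly applied to non-convex models with many parameters, but their high-dimensional guarantees assume convexity. For convex generalized linear models with $n\asymp p$, Zou et al. (2025) showed that one training point changes a test loss by roughly $n^{-1/2}$ at most. They also showed that a single Newton step, Newfluence, recovers the change with error roughly $n^{-1}$.

We determine what happens for smooth non-convex losses, with Gaussian features and a ridge penalty. There is a sharp transition, governed by an explicit index $\Lambda$ built from the leverages in the Newfluence formula. For $\Lambda<1$, at a nondegenerate optimum, Newfluence matches *global* retraining with error $O(\log n/n)$ for all training points at once.

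For $\Lambda>1$ the true influence does not even tend to zero. With probability bounded below, each of a constant fraction of the training points changes the loss at an independent test point by a constant. No additive attribution method can then predict the effect of deleting boundedly many points. Every non-convex loss in our class is in this phase when $n<p$ and the penalty is weak.

## 1. Introduction

### 1.1 Background and literature review

Data attribution asks how a prediction would change if a training point were withheld. Let $z_j=(y_j,x_j)$, $1\le j\le n$, be training data, and let $z_0$ be a test point. Put $\ell_j(\beta)=\ell(y_j,x_j^\top\beta)$. Let $\hat\beta$ and $\hat\beta_{/i}$ be global minimizers over $\mathbb R^p$ of

$$L(\beta)=\sum_{j=1}^n\ell_j(\beta)+\frac\lambda2\|\beta\|^2\qquad\text{and}\qquad L_{/i}=L-\ell_i .$$

The true influence of $z_i$ is $\mathcal I_i^{\rm True}=\ell_0(\hat\beta_{/i})-\ell_0(\hat\beta)$. Write $G=\nabla^2L(\hat\beta)$, and let $H_{ii}=\ddot\ell_i\,x_i^\top G^{-1}x_i$ be the leverage, with derivatives evaluated at $\hat\beta$. The influence function of Koh and Liang (2017) and the Newfluence of Zou et al. (2025) are

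$$\mathcal I_i^{\rm IF}=\dot\ell_0\dot\ell_i\,x_0^\top G^{-1}x_i,\qquad \mathcal I_i^{\rm New}=\ell_0\Big(\hat\beta+\frac{\dot\ell_i\,G^{-1}x_i}{1-H_{ii}}\Big)-\ell_0(\hat\beta).$$

For convex losses and $n\asymp p$, Zou et al. proved that $\mathcal I^{\rm IF}_i$ is off by the factor $1-H_{ii}$ and that $\mathcal I^{\rm New}_i$ is accurate. They present this as a step toward non-convex models, where influence estimates are observed to be fragile (Basu et al., 2021; Bae et al., 2022). Cui (2026) also leaves the non-convex case open. The obstacle is that retraining may land in a different basin, which the Hessian at $\hat\beta$ does not describe. We address two questions.

$\mathcal Q_1$: How far beyond convexity does Newfluence track global retraining?

$\mathcal Q_2$: Beyond that point, is a better local approximation enough, or does the true influence itself change in nature?

The answer to $\mathcal Q_1$ is the replicon condition of spin glass theory (de Almeida and Thouless, 1978). Its main clause says that the mean-field value of $\sum_iH_{ii}^2$ is less than $p$. The answer to $\mathcal Q_2$ is our main contribution: past this threshold, one observation out of $n$ moves the fit by a constant fraction of its norm.

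**Leave-one-out approximations.** The high-dimensional analyses of El Karoui et al. (2013), Rahnama Rad and Maleki (2020), Bellec (2025), Rubinstein and Hopkins (2025) and Cui (2026) treat convex objectives. Rubinstein and Hopkins (2026) need only local assumptions. Without convexity, their conclusion concerns a nearby *local* minimizer.

**Non-convex landscapes.** The closest work is that of Vilucchio et al. (2025). Under the condition we write as $\Lambda<1$, they find the limiting minimum value by matching Gordon's lower bound with approximate message passing. Lemma B.1 follows their method. Lemma B.2 is a local form of the Kac–Rice computations of Maillard et al. (2020), Asgari et al. (2025) and Montanari and Saeed (2026). The last of these characterizes local minima when $n/p$ is large enough. The idea of proving local convexity by combining Kac–Rice with Gaussian comparison is from Celentano et al. (2023).

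Beyond the threshold, Montanari and Zhou (2026) study algorithmic thresholds, and OpenAI (2026) computes the free energy of the spherical perceptron. In spin glasses, chaos under noise was studied by Chatterjee (2009), and jumps of the ground state were predicted with replicas by Le Doussal et al. (2012). These works do not determine the effect of one observation.

### 1.2 Notations

Dots denote derivatives of $\ell(y,u)$ in $u$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Constants $c,C>0$ do not depend on $n$ and may change between lines. "Whp" means with probability tending to one. Limits of random variables are in probability unless stated otherwise.

## 2. Theoretical results

### 2.1 The model and its limiting leverage

We fix $\lambda>0$ and let $n/p\to\gamma\in(0,\infty)$.

**Assumption B1.** The points $z_0,\dots,z_n$ are i.i.d., with $x_j\sim\mathcal N(0,I_p/p)$ and $y_j\sim q(\cdot\mid x_j^\top\beta^*)$. Here $\|\beta^*\|^2=p$, and the kernel $q$ is fixed but arbitrary.

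Let $S\sim\mathcal N(0,1)$ and $Y\sim q(\cdot\mid S)$, and let $Z\sim\mathcal N(0,1)$ be independent of both. The label $y$ always ranges over the support of $Y$.

**Assumption A1.** Each $\ell(y,\cdot)$ is $C^3$. The functions $\ell,\dot\ell,\ddot\ell$ are jointly continuous, and the first three derivatives in $u$ are bounded.

**Assumption A2.** $\mathbb E\,\dot\ell(Y,mS)^2>0$ for every $m\in\mathbb R$.

**Assumption A3.** If $\ell_0(\beta)=\ell_0(\beta')$ almost surely, then $\beta=\beta'$.

We subtract $\ell(y,0)$ from the loss, so that $|\ell(y,u)|\le C|u|$. Put $\rho_-=-\inf\ddot\ell\ge0$ and $\rho_+=\sup\ddot\ell\ge0$. Ties between minimizers are broken by maximizing $\omega^\top\beta$, where $\omega$ is an independent standard Gaussian vector shared by all fits. This preserves exchangeability and rotation invariance.

The *summary* of $\beta$ is $\tau(\beta)=(m,\sigma)$, where $m=\beta^\top\beta^*/p$ and $\sigma=\|\beta-m\beta^*\|/\sqrt p$. Its prediction at a fresh point is distributed as $h=mS+\sigma Z$. For $\kappa>0$ define

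$$\mathsf e_\kappa(y,h)=\min_u\Big\{\ell(y,u)+\frac{(u-h)^2}{2\kappa}\Big\},\tag{1}$$

$$\Psi(\tau,\kappa)=\gamma\,\mathbb E\,\mathsf e_\kappa(Y,h)-\frac{\sigma^2}{2\kappa}+\frac\lambda2\|\tau\|^2,\qquad \Phi(\tau)=\sup_{\kappa>0}\Psi(\tau,\kappa).$$

For $\sigma>0$, the minimizer $U$ in (1) at $(Y,h)$ is almost surely unique. Set

$$B=\frac{h-U}{\sigma},\qquad D=\ddot\ell(Y,U),\qquad H=\frac{\kappa D}{1+\kappa D}.$$

A *solution* is a pair $(\tau,\kappa)$ with $\sigma,\kappa>0$ that satisfies the state equations

$$\gamma\,\mathbb EB^2=1,\qquad \gamma\sigma\,\mathbb E[BS]+\lambda\kappa m=0,\qquad \gamma\,\mathbb E[BZ]+\lambda\kappa=1.\tag{2}$$

Its *index* is

$$\Lambda=\max\{R,\ \kappa\rho_-\},\qquad\text{where } R=\gamma\,\mathbb EH^2 .$$

By Lemma A.1, $\Phi$ attains its minimum, and every global minimizer belongs to a solution.

### 2.2 Main theoretical contributions: Non-convex case

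Assumptions A1–A3 and B1 are in force throughout.

**Theorem 2.1 (stable phase).** *Let $(\tau_*,\kappa)$ be a solution with $\Lambda<1$ and $\nabla^2\Phi(\tau_*)\succ0$. Suppose $\tau_*=(m_*,\sigma_*)$ is the only global minimizer of $\Phi$. Then whp, for all $i\le n$:*

1. $|\mathcal I_i^{\rm New}-\mathcal I_i^{\rm True}|\le C\log n/n$;
2. $|\mathcal I_i^{\rm True}|\le C\sqrt{\log n/n}$;
3. $|\mathcal I_i^{\rm IF}-(1-H_{ii})\mathcal I_i^{\rm True}|\le C\log n/n$.

*Moreover,*

$$\frac1p\sum_iH_{ii}^2\to R,\qquad \frac1p\sum_i\|\hat\beta_{/i}-\hat\beta\|^2\to\frac{\sigma_*^2}{1-R}.\tag{3}$$

*If the global minimality assumption is dropped, there is $\delta>0$ such that whp Parts 1–3 hold for every $i$ for which $\tau(\hat\beta)$ and $\tau(\hat\beta_{/i})$ are within $\delta$ of $\tau_*$.*

Let $\mathcal T$ be the set of summaries that belong to a solution with $\Lambda\le1$.

**Theorem 2.2 (unstable phase).** *Suppose that $\mathcal T$ is empty or, more generally, that no subsequential limit law of $\tau(\hat\beta)$ is concentrated on $\mathcal T$. Then there are $c>0$ and an integer $K$ such that the following hold for all large $n$.*

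1. *With probability at least $c$, at least $cn$ indices $i$ satisfy $|\mathcal I_i^{\rm True}|\ge c$.*
2. *Let $a_1,\dots,a_n$ be any scores computed from the training data and $z_0$. For at least one $k\in\{1,K\}$, the fit $\hat\beta_{/T}$ without a uniformly random $k$-subset $T$ satisfies*

$$\mathbb P\Big(\Big|\ell_0(\hat\beta_{/T})-\ell_0(\hat\beta)-\sum_{i\in T}a_i\Big|\ge c\Big)\ge c .$$

The proofs are in Appendices C and D. Together with Lemma A.1, they give a sharp threshold.

**Corollary 2.3.** *Suppose (2) has exactly one solution. If $\Lambda<1$ and $\nabla^2\Phi$ is nonsingular there, the conclusions of Theorem 2.1 hold. If $\Lambda>1$, those of Theorem 2.2 hold.*

**Remark 2.4.** Uniqueness of the solution is not essential. Suppose $\tau(\hat\beta)\to\tau_*$ whenever $n/p\to\gamma$. If $\tau_*\notin\mathcal T$, Theorem 2.2 applies. If $\tau_*$ has $\Lambda<1$ and $\nabla^2\Phi(\tau_*)\succ0$, then Parts 1–3 of Theorem 2.1 hold for all but $o_P(n)$ indices.

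**Remark 2.5.** For a convex loss, $0\le H<1$ and $\gamma\mathbb EH=1-\lambda\kappa$ by Lemma A.2. So $\Lambda<1$, and the transition cannot be seen in the convex theory. Without convexity, leverages can be negative. By (3), the total squared displacement then diverges as $R\uparrow1$.

**Remark 2.6.** Any estimate obtained by moving $\hat\beta$ a distance $o_P(\sqrt p)$, independently of $z_0$, is $o_P(1)$. In the unstable phase it therefore misses the true influence by a constant. This covers Newfluence whenever $\|\nabla^2L_{/i}(\hat\beta)^{-1}\|=o_P(\sqrt p)$. Part 2 of Theorem 2.2 needs no such condition. It applies to summed Newfluence scores, linear datamodels, Shapley values and exact leave-one-out scores.

### 2.3 Why the true influence cannot be small

Suppose only that $\mathcal I_n^{\rm True}\to0$. No rate or Hessian bound is available, so the usual leave-one-out expansion cannot be used. We first show that insensitivity to one *observation* forces insensitivity to one *feature*. We then expose a large fixed number of features. Rotational symmetry among them forces an exactly quadratic response to a new observation. This yields (2) and shows that the minimum value is asymptotically $p\,\Phi(\tau(\hat\beta))$. When $\Lambda>1$, a count of critical points shows that this value cannot be attained.

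## 3. Examples

Both phases can be verified without solving (2).

**Corollary 3.1.** *If $\rho_->0$ and*

$$\frac{\lambda}{\rho_-}+\frac{\gamma\rho_+}{\rho_-+\rho_+}<1,$$

*then the conclusions of Theorem 2.2 hold. In particular, they hold if $\lambda<(1-\gamma)\rho_-$.*

*Proof.* By Lemma A.2, every solution has $1\le\lambda\kappa+\gamma\kappa\rho_+/(1+\kappa\rho_+)$. The right side increases with $\kappa$ and is below $1$ at $\kappa=1/\rho_-$. Hence $\kappa\rho_->1$, and $\mathcal T$ is empty. ∎

| Loss | Labels | Unstable whenever |
|---|---|---|
| Sigmoid, $1/(1+e^{yu})$ | $y=\pm1$ | $6\sqrt3\,\lambda+\gamma/2<1$ |
| Cauchy, $\frac12\log(1+(y-u)^2)$ | linear model, noise with a density | $8\lambda+8\gamma/9<1$ |

The simulations of Zou et al. include $\gamma=1/2$ and $\lambda=0.01$ with the logistic loss. At the same values, the sigmoid loss has true influences of order one.

**Corollary 3.2.** *Fix $\lambda_0>0$. Suppose $\Phi_0(\tau)=\mathbb E\ell(Y,mS+\sigma Z)+\lambda_0\|\tau\|^2/2$ has a unique global minimizer on $\mathbb R^2$, with positive definite Hessian. Then Theorem 2.1 applies with $\lambda=\lambda_0\gamma$ for all large $\gamma$.*

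*Proof.* By symmetry the minimizer is $(m_0,0)$. Lemma A.1(a) gives $|\Phi/\gamma-\Phi_0|\le C\sigma/\sqrt\gamma$. So the minimizers of $\Phi$ tend to $(m_0,0)$, and they have $\sigma>0$ by Lemma A.1(b).

On a small half-disc around $(m_0,0)$, A2 and the intermediate value theorem give a root $\kappa\le C\sigma/\sqrt\gamma$ of $\gamma\mathbb EB^2=1$. Lemma A.1(c) with $b=0$ gives $\nabla^2\Phi/\gamma\succeq\nabla^2\Phi_0-o(1)$ there. Hence the minimizer is unique and nondegenerate. Finally, $\kappa\to0$ and $R\le C\gamma\kappa^2\le C\sigma_*^2\to0$. ∎

## 4. Concluding Remarks

In this model, the validity of influence estimation is decided by the index $\Lambda$. Below the threshold, one Newton step reproduces global retraining. Above it, retraining is not approximately additive in the data.

The results concern global minimizers, isotropic Gaussian features and ridge penalties. They leave open the critical case $\Lambda=1$, the size of the constant in Theorem 2.2, and the behavior of specific training algorithms.

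## A. Properties of the scalar problem

Minimizers in (1) are nondecreasing in $h$, hence unique for all but countably many $h$. They satisfy $U+\kappa\dot\ell(Y,U)=h$, so $B=\kappa\dot\ell(Y,U)/\sigma$ is bounded. Differentiating this identity shows that $1+\kappa D>0$ and $\partial_ZB=H$ almost surely.

If $\kappa\rho_-<1$, problem (1) is strongly convex and $B$ is Lipschitz in $Z$. Write $B(Z)$ for its dependence on $Z$, and suppose also that $\gamma\mathbb EB^2=1$. Let $Z,Z'$ be standard Gaussians with correlation $q\in[-1,1]$, independent of $(Y,S)$. The Hermite expansion and the inequality $1-q^j\le j(1-q)$ give

$$\gamma\,\mathbb E[B(Z)B(Z')]\ge1-R(1-q).\tag{4}$$

Define

$$J(\tau,B')=\gamma\,\mathbb E\ell\big(Y,mS+\sigma(Z-B')\big)+\tfrac\lambda2\|\tau\|^2,$$

$$Q_t(a,b)=\gamma\,\mathbb E\Big[\frac{D}{1+tD}\big(a_1S+a_2(Z-B)-bB\big)^2\Big]-\frac{b^2}t+\lambda\|a\|^2 .$$

**Lemma A.1.**

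(a) *We have $\Phi(\tau)=\inf\{J(\tau,B'):\gamma\mathbb EB'^2\le1\}$. If $\gamma\mathbb EB^2=1$, then $\Phi(\tau)=\Psi(\tau,\kappa)=J(\tau,B)$.*

(b) *$\Phi$ attains its minimum. At a global minimizer, $\sigma>0$, the equation $\gamma\mathbb EB^2=1$ has a root $\kappa$, and every root gives a solution.*

(c) *If $\gamma\mathbb EB^2=1$ and $\kappa\rho_-<1$, then $\Phi$ is $C^2$ near $\tau$ and $a^\top\nabla^2\Phi(\tau)a=\max_bQ_\kappa(a,b)$. The maximizer is linear in $a$.*

*Proof.* (a) By (1), $\Psi(\tau,\kappa)\le J(\tau,B')$ for every feasible $B'$. For $\sigma=0$, equality follows by letting $\kappa\to0$. For $\sigma>0$,

$$J(\tau,B)-\Psi(\tau,\kappa)=\sigma^2(1-\gamma\mathbb EB^2)/(2\kappa).$$

The quantity $\gamma\mathbb EB^2$ is continuous in $\kappa$ and tends to $0$ with $\kappa$. Either it equals $1$ somewhere, or $B$ is always feasible and the gap vanishes as $\kappa\to\infty$.

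(b) By (a), $\Phi$ extends to a continuous coercive function on $\mathbb R^2$ that is even in $\sigma$. The Hessian of $J(\cdot,B')$ is uniformly bounded. So at a global minimizer, $\nabla_\tau J(\tau,B')\to0$ along every minimizing sequence $B'$.

If $\sigma=0$, every feasible $B'$ is optimal. This forces $\dot\ell(Y,mS)=0$, contrary to A2. If there were no root, then $\dot\ell(Y,U)=\sigma B/\kappa\to0$ in $L^2$ as $\kappa\to\infty$, which forces $\lambda\sigma=0$. At a root, $\nabla_\tau J(\tau,B)=0$ gives the last two equations of (2).

(c) The second derivative of $\mathsf e_\kappa(y,h)$ along $(h',\kappa')$ is $\frac{D}{1+\kappa D}(h'-\kappa'\dot\ell(y,U))^2$. Hence the second derivative of $\Psi$ along $(a,\kappa')$ is $Q_\kappa(a,\sigma\kappa'/\kappa-a_2)$. The coefficient of $b^2$ in $Q_\kappa$ is $\gamma\mathbb E[(H-1)B^2]/\kappa<0$. Apply the implicit function theorem to $\partial_\kappa\Psi=0$, whose roots are maximizers by (a). ∎

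For a solution, define on $(0,\kappa)$

$$\mu(t)=\frac1t-\gamma\,\mathbb E\frac D{1+tD},\qquad \varphi(t)=\gamma\,\mathbb E\log(1+tD)+\lambda t-1-\log t .$$

Then $\varphi'=\lambda-\mu$. Both functions extend to $t=\kappa$ by monotone convergence, and beyond $\kappa$ if $\kappa\rho_-<1$. The value $\varphi(\kappa)$ is finite by (8) below.

**Lemma A.2.** *Every solution satisfies $1-\lambda\kappa\le\gamma\mathbb EH$, with equality if $\kappa\rho_-<1$. If $\Lambda\ne1$, there is $\kappa_1\le\kappa$ with $\mu(\kappa_1)=\lambda$ and $\mu'<0$ on $(0,\kappa_1]$. If $\Lambda<1$, then $\kappa_1=\kappa$. If $\Lambda>1$, then $\kappa_1<\kappa$ and $\varphi(\kappa_1)<\varphi(\kappa)$.*

*Proof.* Gaussian integration by parts for the monotone function $Z-B$ gives $\mathbb E[BZ]\le\mathbb EH$. Equality holds if $\kappa\rho_-<1$. If $\kappa\rho_->1$, then with positive probability over $Y$ there is an interval on which $1+\kappa\ddot\ell(Y,\cdot)<0$. The function $U$ jumps over it, so the inequality is strict. By (2), we get the first claim and $\mu(\kappa)\le\lambda$, with the same equality and strictness cases.

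Next,

$$\mu'(t)=-\frac{1-R(t)}{t^2},\qquad R(t)=\gamma\,\mathbb E\Big(\frac{tD}{1+tD}\Big)^2 .$$

The function $R(t)$ increases to $R$ as $t\uparrow\kappa$, strictly unless $D=0$ almost surely. This settles the case $\Lambda<1$.

If $\Lambda>1$, then either $\mu(\kappa)<\lambda$ or $\mu$ is strictly increasing near $\kappa$. In both cases $\mu<\lambda$ somewhere. The function $\mu$ decreases from $+\infty$ and then possibly increases. So it crosses $\lambda$ at some $\kappa_1<\kappa$ with negative slope, and it stays below $\lambda$ on $(\kappa_1,\kappa)$. There $\varphi'>0$. ∎

## B. The empirical risk at a fixed summary

Rotate so that $\beta^*$ lies along the first axis. Put $d=p-1$, $\sqrt p\,x_j=(s_j,w_j)$ and $\theta=\beta/\sqrt p=(m,v)$, so that $\sigma=\|v\|$. Let $X=[s,W]$ have rows $(s_j,w_j)$. Then $W$ is an $n\times d$ standard Gaussian matrix independent of $(y,s)$. We regard $L$ as a function of $\theta$.

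A stationary point satisfies

$$\lambda p\,\theta=-X^\top\xi,\qquad \xi_j=\dot\ell(y_j,(X\theta)_j).\tag{5}$$

Hence the fit on any subset of the data has $\|\theta\|\le C\|X\|/\sqrt p$, which has bounded moments of all orders. Outside an exponentially unlikely event, $\|X\|\le C\sqrt p$. In that case $L/p$ is $C$-Lipschitz on bounded sets.

For a unit vector $e\in\mathbb R^d$, put $\mathcal L_\tau(e)=L(m,\sigma e)/p$. In this appendix $z$ denotes a vector in $\mathbb R^n$, and $\hat\nu(z)$ is the empirical law of $(y_j,s_j,z_j)$. For a solution, let $\nu$ be the law of $(Y,S,Z-B)$. We use the Wasserstein distance $\mathsf W_2$, with the metric $\min(1,|y-y'|)$ on labels.

### B.1 Near-minimizers

**Lemma B.1.**

(a) *For every $\tau$, $\min\mathcal L_\tau\ge\Phi(\tau)-o_P(1)$.*

(b) *For a solution and $\eta>0$, there is $\epsilon>0$ such that whp every $e$ with $\mathcal L_\tau(e)\le\Phi(\tau)+\epsilon$ has $\mathsf W_2(\hat\nu(We),\nu)<\eta$.*

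(c) *For a solution with $\Lambda<1$, $\min\mathcal L_\tau\to\Phi(\tau)$.*

*Proof.* By Lemma E.1, in (a) and (b) we may replace $We$ by $g-r$, where $g$ is standard Gaussian and $\|r\|^2\le p+o_P(p)$. Put $h_j=ms_j+\sigma g_j$ and $u_j=h_j-\sigma r_j$. Let

$$\Delta_j(u)=\ell(y_j,u)+(u-h_j)^2/(2\kappa)-\mathsf e_\kappa(y_j,h_j)\ge0 .$$

The objective is at least $\Psi(\tau,\kappa)+p^{-1}\sum_j\Delta_j(u_j)-o_P(1)$. This proves (a).

For (b), let $U_j$ be the zero of $\Delta_j$, and set $\chi_{j,M}=\sup_u\{(u-U_j)^2-M\Delta_j(u)\}$. For large $M$ these i.i.d. variables are bounded, and they decrease to $0$ as $M\to\infty$. At a point of value at most $\Phi(\tau)+\epsilon$,

$$\frac1n\sum_j(u_j-U_j)^2\le CM\epsilon+\mathbb E\chi_{1,M}+o_P(1).$$

The triples $(y_j,s_j,(U_j-ms_j)/\sigma)$ are i.i.d. with law $\nu$. Choose $M$ large and then $\epsilon$ small.

For (c), apply Lemma E.2 with $f=B$. By (4), $1-q_{t+1}\le R(1-q_t)$, so $q_t\to1$. Since $Wa^t/\sqrt d=z^t-B(z^{t-1})$, we have $\mathcal L_\tau(a^t/\|a^t\|)\to J(\tau,B(Z'))$, where $Z'$ has correlation $q_t$ with $Z$. This tends to $\Phi(\tau)$ as $t\to\infty$. ∎

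### B.2 Critical points

Fix a solution with $\Lambda\ne1$. Given $(y,s,z)$, let $\xi_j$ and $D_j$ be $\dot\ell$ and $\ddot\ell$ at $(y_j,ms_j+\sigma z_j)$. Let $\mathbf D=\operatorname{diag}(D_j)$, and let $\Pi$ project onto $\xi^\perp$. Under the *planted law* $\mathbb P^z$, the vector $e$ is uniform on the sphere and

$$W=ze^\top+\Pi NV^\top .$$

Here the columns of $V$ are an orthonormal basis of $e^\perp$, and $N$ is an independent $n\times(d-1)$ standard Gaussian matrix. Set

$$\mathbf M=\frac1pV^\top W^\top\mathbf DWV-\frac{\xi^\top z}{\sigma p}I .$$

A deterministic sequence $(y,s,z)$, indexed by infinitely many $n$, is *typical* if $\mathsf W_2(\hat\nu(z),\nu)\to0$. An event about $(y,s,e,W)$ is *rare* if its $\mathbb P^z$-probability is exponentially small along every typical sequence. By a diagonal argument, the exponential rate is then uniform over a small $\mathsf W_2$-ball around $\nu$.

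Let $\chi$ be the spectral law in Lemma E.3.

**Lemma B.2.**

(a) *If $\Lambda>1$, there is $\eta>0$ such that whp $\mathcal L_\tau$ has no critical point with $\mathsf W_2(\hat\nu(We),\nu)\le\eta$.*

(b) *If $\Lambda<1$ and $\mathcal A$ is rare, the same holds for critical points at which $\mathcal A$ occurs.*

(c) *For smooth Lipschitz $f$ and $\epsilon>0$, the event $|p^{-1}\operatorname{tr}f(\mathbf M)-\int f(x+\lambda)\,d\chi|>\epsilon$ is rare.*

*Proof.* **The counting formula.** Pairs $(e,W)$ with $e$ critical and $\xi\ne0$ are locally parametrized by $W=ze^\top+ON_0V^\top$. Here the columns of $O$ are an orthonormal basis of $\xi^\perp$, and $N_0\in\mathbb R^{(n-1)\times(d-1)}$.

Write $de=V\,d\zeta$ and $\alpha=dW\,e$. Differentiating $We=z$ and $W^\top\xi=(\xi^\top z)e$ gives

$$\alpha=dz-WV\,d\zeta,\qquad V^\top dW^\top\xi=-\sigma V^\top W^\top\mathbf D\alpha-\sigma p\,\mathbf M\,d\zeta .$$

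Also, $O^\top dW\,V$ equals $dN_0$ plus a linear function of $(dz,d\zeta)$. So the Jacobian of $(e,z,N_0)\mapsto W$ is $(\sigma p/\|\xi\|)^{d-1}|\det\mathbf M|$. By the area formula, the expected number of critical points in the $\eta$-ball at which $\mathcal A$ occurs is

$$\frac{|\mathbb S^{d-1}|}{(2\pi)^{(d-1)/2}}\ \mathbb E\Big[\mathbf 1_{\{\mathsf W_2(\hat\nu(z),\nu)\le\eta\}}\Big(\frac{\sigma p}{\|\xi\|}\Big)^{d-1}\mathbb E^z\big[|\det\mathbf M|\,\mathbf 1_{\mathcal A}\big]\Big],\tag{6}$$

where $z$ is standard Gaussian and independent of $(y,s)$.

Along a typical sequence, (2) gives $\|\xi\|^2/p\to\sigma^2/\kappa^2$ and $-\xi^\top z/(\sigma p)\to\lambda$. By Stirling's formula, the two explicit factors in (6) contribute $\frac12+\log\kappa$ to $p^{-1}\log$ of the count.

**The determinant.** The Stieltjes transform of $\chi$ inverts $-\mu$ on the upper half-plane. At each $t\in(0,\kappa_1]$, the function $\mu$ is analytic and $\mu'(t)<0$. So the local inverse of $-\mu$ preserves the upper half-plane, and it continues the Stieltjes transform across the real axis with real values. It follows that $\operatorname{supp}\chi\subset(-\lambda,\infty)$ and $\int(x+\mu(t))^{-1}d\chi=t$. Differentiating in $t$, and integrating from $t=0$, we obtain

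$$\int\frac{d\chi}{x+\lambda}=\kappa_1,\qquad\int\frac{d\chi}{(x+\lambda)^2}=-\frac1{\mu'(\kappa_1)},\qquad\int\log(x+\lambda)\,d\chi=\varphi(\kappa_1).\tag{7}$$

The projection $\Pi$ changes $\mathbf M$ by rank at most two, so Lemma E.3 gives its limiting spectrum. The map $N\mapsto\operatorname{tr}f(\mathbf M)$ is $O(1)$-Lipschitz on the convex set $\{\|N\|_F\le Cp\}$, whose complement has probability at most $e^{-cp^2}$. By Gaussian concentration, the event in (c) has probability at most $e^{-cp^2}$.

Apply this with $f(x)=\frac12\log(x^2+\epsilon^2)$. On the exceptional event use $\mathbb E^z|\det\mathbf M|^4\le e^{Cp}$, which follows from the AM–GM inequality. Letting $\epsilon\to0$ gives

$$\limsup\frac1{2p}\log\mathbb E^z|\det\mathbf M|^2\le\varphi(\kappa_1).$$

**The probability of the ball.** The map $Z\mapsto Z-B$ has a smooth left inverse with derivative $1+\kappa D$. So the conditional density of $Z-B$ is $\phi(Z)(1+\kappa D)$, where $\phi$ is the Gaussian density. By (2), the relative entropy ${\rm KL}\ge0$ of $\nu$ with respect to the law of $(Y,S,Z)$ satisfies

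$$\gamma\,{\rm KL}=\gamma\,\mathbb E\big[\log(1+\kappa D)-BZ+B^2/2\big]=\varphi(\kappa)+\log\kappa+\tfrac12 .\tag{8}$$

By Sanov's upper bound, the ball has probability at most $\exp(-n({\rm KL}-o(1)))$, as $n\to\infty$ and then $\eta\to0$.

**Conclusion.** In the same limit, $p^{-1}\log$ of (6) is at most $\varphi(\kappa_1)-\varphi(\kappa)$. If $\Lambda>1$, this is negative. If $\Lambda<1$, it is zero, and a rare event makes it negative by Cauchy–Schwarz. Markov's inequality finishes the proof. ∎

### B.3 The two landscapes

**Proposition B.3.** *Let $(\tau,\kappa)$ be a solution. If $\Lambda>1$, there is $\epsilon>0$ such that $\min\mathcal L_\tau\ge\Phi(\tau)+\epsilon$ whp.*

*Suppose instead that $\Lambda<1$ and $\nabla^2\Phi(\tau)\succ0$. Let $e^0$ minimize $\mathcal L_\tau$, and put $\theta^0=(m,\sigma e^0)$. Then $\mathcal L_\tau(e^0)\to\Phi(\tau)$ and $\hat\nu(We^0)\to\nu$. Moreover:*

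(i) *For each $\delta>0$ there is $\epsilon>0$ such that whp $\mathcal L_\tau(e')\ge\Phi(\tau)+\epsilon$ whenever $\|e'-e^0\|\ge\delta$.*

(ii) *There is $\delta_0>0$ such that whp $L$ and all $L_{/i}$ are $cp$-strongly convex on $\{\|\theta-\theta^0\|\le\delta_0\}$.*

(iii) *For $G^0=\nabla_\theta^2L(\theta^0)/p$, we have $p^{-1}\operatorname{tr}(G^0)^{-1}\to\kappa$ and $p^{-1}\operatorname{tr}(G^0)^{-2}\to\kappa^2/(1-R)$.*

*Proof.* A minimizer is a critical point, so the first claim follows from Lemmas B.1(b) and B.2(a).

For $\Lambda<1$, Lemma B.1 gives the two limits, and by Lemma B.2(b) a rare event whp does not occur at $e^0$. We may therefore work under $\mathbb P^z$ along a typical sequence. Each $o(1)$ below exceeds a fixed threshold only with exponentially small probability. Write $\mathbf b=\kappa\xi/\sigma$. Then $\|\mathbf b\|^2/p\to1$, and the empirical law of $(y_j,s_j,z_j+\mathbf b_j)$ tends to that of $(Y,S,Z)$.

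(i) By a finite net it suffices to treat a fixed overlap $q=e^\top e'<1$. By Lemma E.1, we may replace $We'$ by

$$qz+\sqrt{1-q^2}\,(g-r),\qquad r\perp\mathbf b,\quad\|r\|^2/p\le1+o(1).$$

Here we also used $\|\Pi g-g\|/\sqrt p=o(1)$. This vector equals $z'-r'$, where

$$z'=q(z+\mathbf b)+\sqrt{1-q^2}\,g,\qquad r'=q\mathbf b+\sqrt{1-q^2}\,r .$$

Note that $\|r'\|^2/p\le1+o(1)$ and $\mathbf b^\top r'/p=q+o(1)$. Put $\mathbf b'_j=B(y_j,s_j,z_j')$. By strong convexity in (1), the objective is at least

$$\Phi(\tau)+c\,\|r'-\mathbf b'\|^2/p-o(1).$$

By (4), $\mathbf b^\top(\mathbf b'-r')/p\ge(1-R)(1-q)-o(1)$. By Cauchy–Schwarz, the objective is at least $\Phi(\tau)+c(1-R)^2(1-q)^2-o(1)$.

(ii) Let $\mathbf D_T$ be $\mathbf D$ with the entries in a set $T$ replaced by $-\rho_-$. First suppose $|T|=o(n)$. Consider unit directions $\zeta=(a_1,\,a_2e+a_3e')$, where $e'\perp e$ is a unit vector. By a finite net we may fix $a=(a_1,a_2)$ and $a_3$. As before, replace $X\zeta$ by $A+A'$, where

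$$A=a_1s+a_2z+a_3g-b\,\mathbf b,\qquad A'=b\,\mathbf b-a_3r,$$

and $b$ is the maximizer in Lemma A.1(c). Then $\|A'\|^2/p\le b^2+a_3^2+o(1)$.

For $t\rho_-<1$ and $x\ge-\rho_-$, completing the square gives

$$x(A_j+A_j')^2\ge\frac x{1+tx}A_j^2-\frac{A_j'^2}t .$$

Summing over $j$,

$$\zeta^\top\big(X^\top\mathbf D_TX/p+\lambda I\big)\zeta\ \ge\ Q_t(a,b)+a_3^2\,(\lambda-\mu(t))-o(1).$$

Take $t$ slightly above $\kappa$. Then $\mu(t)<\lambda$ by Lemma A.2, and $Q_t(a,b)\ge c\|a\|^2$ by continuity. So the smallest eigenvalue is at least $c$, except with exponentially small probability.

By the diagonal argument, the rate is uniform over $|T|\le\eta'n$ for some $\eta'>0$. For small $\eta$, a union bound then covers all $|T|\le\eta n$ at once.

Finally, let $\|\theta-\theta^0\|\le\delta_0$. All but $C\delta_0^2n/\epsilon^2$ of the second derivatives $\ddot\ell_j$ move by at most $\epsilon$, and the others remain at least $-\rho_-$. Deleting a point adds one exception. Choosing $\epsilon$ and then $\delta_0$ small proves (ii).

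(iii) The matrix $\mathbf M$ is, up to $o(1)I$, a compression of $G^0$ of codimension two. Combine Lemma B.2(c), (7) and (ii). ∎

## C. Proof of Theorem 2.1

### C.1 Proof of Parts 1–3

Take $\theta^0$ from Proposition B.3 at $\tau_*$. Whp, each $\theta\in\{\hat\theta,\hat\theta_{/1},\dots,\hat\theta_{/n}\}$ satisfies $L(\theta)\le L(\theta^0)+C\sqrt p$.

Suppose the summary of such a $\theta$ is within a small $\delta$ of $\tau_*$. Moving $\theta$ to the nearest point with summary $\tau_*$ changes $L/p$ by at most $C\delta$. So (i) gives $\|\theta-\theta^0\|\le\delta_0/2$.

If $\tau_*$ is the unique minimizer of $\Phi$, then Lemma B.1(a) and a finite cover show that all $n+1$ summaries converge to $\tau_*$ uniformly. In that case (i) also gives $\hat\theta-\theta^0\to0$.

Return to the coordinates $\beta$. Both $\hat\beta$ and $\hat\beta_{/i}$ lie in the inner half of a ball of radius $\delta_0\sqrt p$, on which $L$ and $L_{/i}$ are $c$-strongly convex. We now follow the leave-one-out construction of El Karoui et al. (2013).

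Let $A_i=\nabla^2L_{/i}(\hat\beta_{/i})$, $r_i=A_i^{-1}x_i$ and $\epsilon_n=\sqrt{\log n/n}$. The vector $x_i$ is independent of $A_i$ and of the other observations. Gaussian tail bounds and a union bound give, whp, for all the indices $i$ under consideration,

$$\max_{j\ne i}|x_j^\top r_i|\le C\epsilon_n,\qquad \big|x_i^\top A_i^{-k}x_i-p^{-1}\operatorname{tr}A_i^{-k}\big|\le C\epsilon_n\quad(k=1,2).\tag{9}$$

Since $\dot\ell$ is bounded, the equation $t=\dot\ell(y_i,x_i^\top(\hat\beta_{/i}-tr_i))$ has a bounded root $t_i$. At $\check\beta=\hat\beta_{/i}-t_ir_i$ the first-order terms of $\nabla L$ cancel, so

$$\|\nabla L(\check\beta)\|\le C\Big(\sum_{j\ne i}(x_j^\top r_i)^4\Big)^{1/2}\le C\epsilon_n .$$

Strong convexity gives $\|\check\beta-\hat\beta\|\le C\epsilon_n$. Thus $\Delta_i=\hat\beta_{/i}-\hat\beta$ satisfies $\|\Delta_i\|\le C$ and $\max_{j\ne i}|x_j^\top\Delta_i|\le C\epsilon_n$.

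Let $G_{/i}=\nabla^2L_{/i}(\hat\beta)$. Expanding $\nabla L_{/i}(\hat\beta_{/i})=0$ around $\hat\beta$ gives

$$\|\Delta_i-\dot\ell_iG_{/i}^{-1}x_i\|\le C\epsilon_n,\qquad\|G_{/i}-A_i\|\le C\epsilon_n .\tag{10}$$

Also $1-H_{ii}=\det G_{/i}/\det G\in[c,C]$, and $G_{/i}^{-1}x_i=G^{-1}x_i/(1-H_{ii})$.

Since $x_0$ is independent of the training data, whp for all these $i$,

$$|x_0^\top\Delta_i|\le C\epsilon_n,\qquad|x_0^\top(\Delta_i-\dot\ell_iG_{/i}^{-1}x_i)|\le C\epsilon_n^2 .$$

Parts 1 and 2 follow because $\dot\ell$ is bounded. Part 3 follows from $\mathcal I_i^{\rm True}=\dot\ell_0\,x_0^\top\Delta_i+O(\epsilon_n^2)$.

### C.2 Proof of (3)

Since $\hat\theta-\theta^0\to0$, we have $\|G-G^0\|_F=o_P(\sqrt p)$. By (iii), (9) and (10), uniformly in $i$,

$$H_{ii}=\frac{\kappa\ddot\ell_i}{1+\kappa\ddot\ell_i}+o_P(1),\qquad\|\Delta_i\|^2=\frac{\kappa^2\dot\ell_i^2}{1-R}+o_P(1).$$

Average these using $\hat\nu(We^0)\to\nu$ and $\gamma\kappa^2\,\mathbb E\dot\ell(Y,U)^2=\sigma_*^2$. ∎

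## D. Proof of Theorem 2.2

### D.1 Proof of Part 1

If Part 1 fails for every $c$, then by exchangeability $\mathcal I_n^{\rm True}\to0$ along a subsequence. We work along it and show that every limit law of $\tau(\hat\beta)$ is concentrated on $\mathcal T$. This contradicts the hypothesis.

Write $\hat\theta=(\hat m,v)$, $\hat\sigma=\|v\|$ and $u=X\hat\theta$, and let $\xi$ be as in (5). A superscript $-$ marks the corresponding quantities for the fit without observation $n$, with $\xi_n^-=0$. Exchangeability gives $\mathbb Eu_n^2=\mathbb E\|u\|^2/n\le C$.

**Step 1: basic consequences.** The function $\mathbb E_{z_0}\min(1,|\ell_0(\theta)-\ell_0(\theta')|)$ is continuous and is invariant under rotations fixing $\beta^*$. It therefore reduces to dimension three. By A3 and compactness,

$$\|\hat\theta-\hat\theta^-\|\to0 .\tag{11}$$

By (5), $\lambda p\hat\sigma\ge\|W^\top\dot\ell(y,\hat ms)\|-C\|W\|^2\hat\sigma$. Uniformly over bounded $m$,

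$$p^{-1}\|W^\top\dot\ell(y,ms)\|\to\big(\gamma\,\mathbb E\dot\ell(Y,mS)^2\big)^{1/2}.$$

So A2 gives $\hat\sigma\ge c$ whp, and then (5) gives $\|\xi\|\ge c\sqrt p$. Hence whp

$$\hat\kappa:=\hat\sigma\sqrt p/\|\xi\|\in[c,C].$$

**Step 2: stability in one observation implies stability in one feature.** Resample the first column $W_1$ of $W$, and mark the resulting quantities with a prime. We claim that

$$\min_\pm\|\hat\theta\pm\hat\theta'\|\to0 .\tag{12}$$

Consider the cost of the last observation, $\pi=\min L-\min L_{/n}$. Since $\ell_n(\hat\theta)\le\pi\le\ell_n(\hat\theta^-)$, we have $\mathbb E\pi^2\le C$.

Move the first column along $W_1\cos t+W_1'\sin t$ for $0\le t\le\pi/2$. At each time the data have their original law, and the velocity is an independent standard Gaussian vector. By the envelope theorem, for almost every $t$ the derivative of the cost is the inner product of this velocity with $v_1\xi-v_1^-\xi^-$. The columns are exchangeable, so (11) and the moment bounds give

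$$\mathbb E|\pi-\pi'|\le C\Big(\frac1d\,\mathbb E\big\|\xi v^\top-\xi^-(v^-)^\top\big\|_F^2\Big)^{1/2}\to0 .\tag{13}$$

We now differentiate (13) in the last row. Let $\zeta$ be a vector with $\|\zeta\|\le1$ that depends only on $\omega$ and the first $n-1$ observations of the two data sets. Let $\pi(r)$ and $\pi'(r)$ be the costs after adding $r\zeta$ to $w_n$ and $w_n'$, where $|r|\le1$. This joint Gaussian shift has a likelihood ratio bounded in $L^2$. So (13) implies $\pi(r)-\pi'(r)\to0$ for each fixed $r$.

Evaluating the shifted objective at $\hat\theta$ shows that

$$\Gamma(r):=\pi+r\xi_nv^\top\zeta+Cr^2\|v\|^2-\pi(r)\ \ge0 .$$

On the other hand, by Cauchy–Schwarz,

$$\mathbb E[\pi(r)+\pi(-r)-2\pi]=2\,\mathbb E\Big[\pi\big(e^{-r^2\|\zeta\|^2/2}\cosh(rw_n^\top\zeta)-1\big)\Big]=O(r^2).$$

Thus $\mathbb E[\Gamma(r)+\Gamma(-r)]\le Cr^2$. Both terms are nonnegative, so

$$\mathbb E\big|\pi(r)-\pi-r\xi_nv^\top\zeta\big|\le Cr^2 .$$

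The same bound holds with primes. Subtract, divide by $r$, and let $n\to\infty$ and then $r\to0$. This gives $(\xi_nv-\xi_n'v')^\top\zeta\to0$.

Take $\zeta=v^-/(1+\|v^-\|)$, and then its primed version. By (11), we obtain $\|\xi_nv-\xi_n'v'\|\to0$. The moment bounds give convergence in $L^2$, and exchangeability of rows gives $\|\xi v^\top-\xi'v'^\top\|_F=o_P(\sqrt n)$.

Multiply by the transposes of the unchanged columns of $X$ and use (5). The omitted coordinates $v_1,v_1'$ are $O_P(p^{-1/2})$, so $\|\hat\theta v^\top-\hat\theta'v'^\top\|_F\to0$. Since $\|v\|\ge c$ whp, (12) follows.

By (11), the claim also holds for $\hat\theta^-$. By the triangle inequality, it holds when any fixed number of columns is resampled.

**Step 3: the response to a new observation is quadratic.** Let $h_n=x_n^\top\hat\beta_{/n}$. We claim that

$$\ell(y_n,u_n)+\frac{(u_n-h_n)^2}{2\hat\kappa}\le\mathsf e_{\hat\kappa}(y_n,h_n)+o_P(1).\tag{14}$$

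The claim is rotation invariant, so we may take $w_n$ along the first axis of $\mathbb R^d$. This leaves the law of the other observations unchanged.

Fix $k$, and let $N$ consist of the first $k$ columns and first $n-1$ rows of $W$. Split $\theta$ into $a=\sqrt p\,(v_1,\dots,v_k)$ and the remaining coordinates $\vartheta$. Let $\tilde u(\vartheta)$, $\tilde\xi(\vartheta)$ and $\tilde L(\vartheta)$ be the predictions, loss derivatives and objective of the first $n-1$ observations at $a=0$.

Refit these observations with $N$ replaced by an independent copy, and call the $\vartheta$-part of the result $\vartheta'$. By Steps 1 and 2, there is $\epsilon_n\to0$ such that whp one of the two balls of radius $\epsilon_n$ around $\pm\vartheta'$ contains both $\hat\vartheta$ and $\hat\vartheta^-$. Both balls are independent of $N$. We analyze each in turn, calling it $\mathcal B$ and its center $\vartheta_0$, and we condition on everything except $N$.

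Put $g=N^\top\tilde\xi(\vartheta_0)/\sqrt p$. Expand the losses in the increment $Na/\sqrt p$, uniformly over $\vartheta\in\mathcal B$ and bounded $a$.

- The cubic remainder is $O_P(p^{-1/2})$.
- In the quadratic term, replacing $\vartheta$ by $\vartheta_0$ costs $O_P(\epsilon_n)$, by Cauchy–Schwarz and $\|\tilde u(\vartheta)-\tilde u(\vartheta_0)\|\le C\epsilon_n\sqrt p$.
- The resulting $k\times k$ matrix is a bounded multiple of the identity plus $o_P(1)$, by the law of large numbers.

Hence, for a bounded coefficient $c_0$,

$$\min_{\vartheta\in\mathcal B}L_{/n}(\vartheta,a)=F(a)+g^\top a+c_0\|a\|^2+o_P(1),\tag{15}$$

$$F(a)=\min_{\vartheta\in\mathcal B}\Big\{\tilde L(\vartheta)+\big(\tilde\xi(\vartheta)-\tilde\xi(\vartheta_0)\big)^\top Na/\sqrt p\Big\}.$$

The same expansion holds for $L$, with the extra term $\ell(y_n,\hat ms_n+a_1)$.

We next show that $F$ is nearly radial. It is a $C\epsilon_n$-Lipschitz function of $Na\sim\mathcal N(0,\|a\|^2I)$. By Gaussian concentration, $F(a)-F(a')\to0$ for each fixed pair with $\|a\|=\|a'\|$.

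This is uniform over $\|a\|\le A$ on the event that $\hat\vartheta^-\in\mathcal B$ and $\|\hat a^-\|\le A$. Indeed, optimality and (15) give $F\ge F(\hat a^-)-O_P(1)$ on the ball of radius $3A$. Since $F$ is concave, its oscillation on that ball is $O_P(1)$. So it is $O_P(1)$-Lipschitz on the ball of radius $2A$, and a finite net suffices.

Write $a=(a_1,a_\perp)$ and $g=(g_1,g_\perp)$. The variables $\hat a_1$, $\hat a_1^-$ and $g_1$ are tight uniformly in $k$; for $\hat a_1$ this follows from $\mathbb Eu_n^2\le C$. By rotation invariance, $\hat a_\perp/\hat\sigma$ and $\hat a^-_\perp/\hat\sigma$ are each asymptotically standard Gaussian. The vector $g$ is conditionally Gaussian. For the ball containing the minimizers, its coordinates have variance $\|\xi\|^2/p+o_P(1)$. Therefore, as $n\to\infty$ and then $k\to\infty$,

$$\|\hat a_\perp\|\to\infty,\qquad\|g_\perp\|/\|\hat a_\perp\|-1/\hat\kappa\to0,\tag{16}$$

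and the same holds for $\hat a^-_\perp$.

For bounded $t$, compare $\hat a$ with the point

$$\Big(t,\ -\sqrt{\|\hat a\|^2-t^2}\ g_\perp/\|g_\perp\|\Big),$$

which has the same norm. The radial terms in (15) cancel. Optimality and $g_\perp^\top\hat a_\perp\ge-\|g_\perp\|\|\hat a_\perp\|$ give

$$\ell(y_n,\hat ms_n+\hat a_1)+g_1\hat a_1+\|g_\perp\|\Big(\sqrt{\|\hat a_\perp\|^2+\hat a_1^2-t^2}-\|\hat a_\perp\|\Big)\le\ell(y_n,\hat ms_n+t)+g_1t+o_P(1).$$

By (16), the third term on the left is $(\hat a_1^2-t^2)/(2\hat\kappa)+o_P(1)$ in the iterated limit. So $\hat a_1$ minimizes

$$t\mapsto\ell(y_n,\hat ms_n+t)+(t+\hat\kappa g_1)^2/(2\hat\kappa)$$

up to $o_P(1)$. The same comparison without the loss term gives $\hat a_1^-=-\hat\kappa g_1+o_P(1)$. Finally, $u_n=\hat ms_n+\hat a_1+o_P(1)$ and $h_n=\hat ms_n+\hat a_1^-+o_P(1)$. This proves (14), which does not involve $k$.

**Step 4: the state equations.** Let $\psi(y,s,u)=(\ell,\ \dot\ell^2,\ s\dot\ell,\ u\dot\ell)$. Put $\bar\psi_n=n^{-1}\sum_j\psi(y_j,s_j,u_j)$ and $\Theta_n=(\hat m,\hat\sigma,\hat\kappa,\bar\psi_n)$. By (11), $\Theta_n$ is within $o_P(1)$ of a quantity independent of $z_n$. Along a further subsequence,

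$$\big(\Theta_n,\ y_n,\ s_n,\ w_n^\top v^-/\|v^-\|,\ u_n\big)\Rightarrow(\Theta,Y,S,Z,U),\qquad\Theta=(m,\sigma,\kappa,\bar\psi),$$

where $(Y,S,Z)$ is independent of $\Theta$. By (14), $U$ is the minimizer in (1) at $h=mS+\sigma Z$.

Exchangeability gives $\mathbb E[\psi(y_n,s_n,u_n)\mid\Theta_n]=\bar\psi_n$. Test this against bounded continuous functions of $\Theta_n$ and use uniform integrability. We get $\bar\psi=\mathbb E[\psi(Y,S,U)\mid\Theta]$.

The definition of $\hat\kappa$ now gives the first equation of (2), conditionally on $\Theta$. The other two are the limits of the following consequences of (5):

$$\xi^\top s+\lambda p\hat m=0,\qquad\xi^\top(u-\hat ms)+\lambda p\hat\sigma^2=0 .$$

So $(\tau,\kappa)$ is almost surely a solution. By Lemma A.1(a),

$$\big(\tau(\hat\beta),\ L(\hat\beta)/p\big)\Rightarrow(\tau,\Phi(\tau)).$$

**Step 5: excluding $\Lambda>1$.** Let $(\tau_0,\kappa_0)$ be a solution with $\Lambda>1$. By Proposition B.3 and the Lipschitz bound on $L/p$, the pair $(\tau(\hat\beta),L(\hat\beta)/p)$ avoids an open neighborhood of $(\tau_0,\Phi(\tau_0))$ whp. That neighborhood has limiting mass zero. Countably many such neighborhoods cover all these points. Hence $\tau\in\mathcal T$ almost surely. ∎

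### D.2 Proof of Part 2

Let $c_0\le1$ be the constant from Part 1. The second moment of $\ell_0(\hat\beta_{/T})-\ell_0(\hat\beta)$ is bounded uniformly in $T$. Choose $M$ so that its absolute value exceeds $M-1$ with probability at most $c_0/40$. Put $c=c_0^2/40$, and suppose the claimed bound fails for both $k=1$ and $k=K$.

By Part 1 and Markov's inequality for $k=1$, with probability at least $3c_0/4$, at least $c_0n/2$ scores have $|a_i|\ge c_0/2$.

For $k=K$, sampling with and without replacement differ by $o(1)$. By Markov's inequality, with probability at least $1-c_0/2$, a sum of $K$ independently drawn scores lies in $[-M,M]$ with conditional probability at least $7/8$.

Fix a realization with both properties, and let $\phi(t)=n^{-1}\sum_je^{\mathrm ita_j}$. For $|t|\le t_0:=1/(4M)$ we have $|\phi(t)^K-1|\le1/2$. Taking continuous logarithms gives $|\phi(t)-1|\le2/K$. Averaging real parts over $[0,t_0]$,

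$$\frac{c_0}2\inf_{|a|\ge c_0/2}\Big(1-\frac{\sin t_0a}{t_0a}\Big)\le\frac2K .$$

The left side is positive and does not depend on $K$. This is a contradiction for $K$ large. ∎

## E. Auxiliary Lemmata

**Lemma E.1 (Gordon, 1985).** *Let $N\in\mathbb R^{n\times k}$, $g\in\mathbb R^n$ and $g'\in\mathbb R^k$ be independent and standard Gaussian. For closed $\mathcal C\subset\mathbb R^n$,*

$$\mathbb P(Ne\in\mathcal C\text{ for some unit }e)\le2\,\mathbb P\big(\operatorname{dist}(g,\mathcal C)\le\|g'\|\big).$$

*Proof.* By exhaustion, take $\mathcal C$ compact. Let $g_0$ be an independent standard Gaussian scalar. Apply Gordon's min–max comparison to $a^\top(Ne-z)+g_0$ and $a^\top(g-z)+e^\top g'$. The minimum is over unit $e$ and $z\in\mathcal C$, and the maximum is over unit $a$. This gives

$$\mathbb P\big(\min_e\operatorname{dist}(Ne,\mathcal C)+g_0\le0\big)\le\mathbb P\big(\operatorname{dist}(g,\mathcal C)\le\|g'\|\big).$$

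Restrict the left side to $g_0\le0$. ∎

**Lemma E.2 (special case of Berthier et al., 2020, Theorem 1).** *Let $f(y,s,z)$ be bounded, continuous and uniformly Lipschitz in $z$, with $\gamma\,\mathbb Ef(Y,S,Z)^2=1$. Apply $f$ coordinatewise, suppressing $(y,s)$. Starting from $a^0=\mathbf 1$ and $z^0=Wa^0/\sqrt d$, set*

$$a^{t+1}=-W^\top f(z^t)/\sqrt d+\gamma\,\mathbb E[\partial_zf]\,a^t,\qquad z^{t+1}=Wa^{t+1}/\sqrt d+f(z^t).$$

*Fix $t\ge1$. Then $\|a^t\|^2/d\to1$. If $\psi$ is continuous, uniformly Lipschitz in its last three arguments, and $\psi(y,0,0,0)$ is bounded, then*

$$\frac1n\sum_j\psi(y_j,s_j,z_j^{t-1},z_j^t)\to\mathbb E\psi(Y,S,Z',Z).$$

*Here $Z',Z$ are standard Gaussians with correlation $q_t$, independent of $(Y,S)$. The correlations satisfy $q_1=0$ and $q_{t+1}=\gamma\,\mathbb E[f(Z')f(Z)]$.*

**Lemma E.3 (Silverstein and Bai, 1995, Theorem 1.1).** *Let $\mathbf D$ be deterministic, diagonal and bounded, with empirical law converging to that of $D$. Let $N$ be an $n\times k$ standard Gaussian matrix with $k/p\to1$. Then the spectral distribution of $N^\top\mathbf DN/p$ converges to a compactly supported law $\chi$. For $\zeta\in\mathbb C^+$, the value $t=\int(x-\zeta)^{-1}d\chi(x)$ is the unique solution in $\mathbb C^+$ of*

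$$\frac1t-\gamma\,\mathbb E\frac D{1+tD}=-\zeta .$$
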